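# THE FENCHEL DUALS OF A STRONGLY CONSISTENT MINIMAX PROBLEM

Claude

*Autonomous unpublished manuscript*

We determine, in finite dimensions, which pairs of closed proper saddle functions occur as a strongly consistent primal problem and its dual in McLinden's extension of Fenchel's Duality Theorem. The dual is allowed to occupy a subspace of a larger space. If the primal has finite lower and upper values α < β, then every closed proper problem in which one player can secure α and the other can secure β is a dual of it. In particular, every number in the gap is the value of a dual with exactly one feasible solution, whichever conjugates are chosen. At the endpoints of a finite gap there are further obstructions, involving rates of convergence. When both problems are strongly consistent and the values are finite, the values of their truncations to balls must agree up to a bounded rescaling of the radii.

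**1. Introduction.** Fenchel's Duality Theorem [2], in the form given to it by Rockafellar [5], pairs a minimization problem with a maximization problem. McLinden [4] extended it to a theorem about two problems of the same kind,

$$\text{(I)}\qquad \operatorname*{maximin}_{x\in X,\ y\in Y}\ \{K(x,y)-L(A(x,y))\},$$

$$\text{(II)}\qquad \operatorname*{minimax}_{z\in Z,\ w\in W}\ \{L^*(z,w)-K^*(A^*(z,w))\}.$$

Here $K$ is closed proper concave-convex, $L$ is closed proper convex-concave, and $A=A_1\times A_2$ is linear. The feasible sets are $X\times Y=\operatorname{dom}K\cap A^{-1}\operatorname{dom}L$ and $Z\times W=\operatorname{dom}L^*\cap A^{*-1}\operatorname{dom}K^*$. Problem (I) is *strongly consistent* if $A(\operatorname{ri}\operatorname{dom}K)$ meets $\operatorname{ri}\operatorname{dom}L$, and (II) likewise. By [4, Theorem 2], strong consistency of (I) implies

$$\sup\inf\,(\mathrm I)\le\sup\inf\,(\mathrm{II})\le\inf\sup\,(\mathrm{II})\le\inf\sup\,(\mathrm I).\tag{1}$$

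A given minimax problem $H$ can be written in the form (I) in many ways, and each way produces a dual. We ask which problems arise. Call $J$ a *Fenchel dual* of $H$ if there is a triple $(K,L,A)$ for which (I) is $H$, (I) is strongly consistent, and (II) is $J$. We allow $L$ to have more variables than $J$, provided the surplus ones vanish on the feasible set of (II). The precise definition is in §2.

Theorem 1 answers the question for all closed proper $H$ and $J$, by conditions on each player separately. *Each player must be able to convert his guarantees in $H$ into guarantees in $J$ by a convex rule of linear growth. If he satisfies the usual growth condition of minimax theory in $H$, he must also satisfy it in $J$.*

The criterion says most when $H$ has finite lower and upper values $\alpha<\beta$. In that case *every closed proper $J$ in which the maximizer can secure $\alpha$ and the minimizer can secure $\beta$ is a Fenchel dual of $H$* (Theorem 2). Thus $H$ has among its duals every matrix game with value in $[\alpha,\beta]$. For each $\gamma\in[\alpha,\beta]$, it also has a dual with a single feasible solution and value $\gamma$.

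One can produce an arbitrary value in the gap trivially, by taking $L=0$ and exploiting the ambiguity of $K^*(0,0)$. That device plays no part here. In our triples, the objective of (II) lies between the lower and upper closures of $J$ for every choice of the conjugates.

The inequalities (1) are nevertheless not always sufficient. *If $H$ has finite values, each player's guarantee must improve with the size of his strategy at least as fast in a dual as in $H$*, up to a rescaling of size. If $H$ has a finite gap and each player has one real variable, this condition describes all the duals (Theorem 3).

Finally, the freedom found in Theorem 2 is lost when (II) is also required to be strongly consistent. *For problems with finite values, the values of the two problems truncated to large balls must then agree up to a bounded rescaling of the radii* (Theorem 4). This last condition is shown only to be necessary.

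The closest earlier result is (1); we know of no previous converse to it. A perturbational duality theory for minimax problems is developed in McLinden's thesis [3]. Rockafellar [6] attaches to a minimax problem a dual pair of convex programs, which account for the two endpoints of the gap.

Tsuchiya, Lourenço, Muramatsu and Okuno [8, 9] reach interior points of the duality gap of a semidefinite program as limits of values of perturbed programs. Their directional limits fill the gap when the singularity degrees are one, but can be discontinuous when a degree is two. Theorem 2 applies to the Lagrangian of any conic program with a finite nonzero gap. It fills the gap in a different sense: the problem stays fixed and its dual varies. We do not claim that these duals are semidefinite representable.

The proofs use Rockafellar's representation of a saddle function by a partial conjugate [6, 7], in homogeneous form. The face $F(H)$ below is the minimal face familiar from the facial reduction of Borwein and Wolkowicz [1].

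The paper continues with Preliminaries (§2), A Criterion for Duality (§3), Construction of the Dual Problem (§4), Problems with a Gap (§5), and Strong Consistency of Both Problems (§6).

**2. Preliminaries.** Terminology follows [7], and a citation such as (34.2) refers to the result with that number in [7]. Spaces of dimension zero are allowed.

Let $H$ be closed proper concave-convex on $R^m\times R^n$, with $\operatorname{dom}H=C_H\times D_H$. Let $\underline H$ and $\overline H$ be the least and greatest members of its equivalence class. Put

$$\Phi_H(y,s)=\sup_x\{H(x,y)-\langle s,x\rangle\},\qquad \Psi_H(x,t)=\sup_y\{-H(x,y)-\langle t,y\rangle\}.$$

We use the following facts from (34.2), (34.3) and (37.1). The map $H\mapsto\Phi_H$ is a bijection from equivalence classes onto closed proper convex functions. We have $\Psi_H(x,t)=\Phi_H^*(-t,-x)$ and

$$\overline H(x,y)=\inf_s\{\Phi_H(y,s)+\langle s,x\rangle\},\qquad \underline H(x,y)=\sup_t\{-\Psi_H(x,t)-\langle t,y\rangle\}.\tag{2}$$

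The two projections of $\operatorname{dom}\Phi_H$ are $D_H$ and $C_{H^*}$, and those of $\operatorname{dom}\Psi_H$ are $C_H$ and $-D_{H^*}$. For $y\in D_H$, the function $H(\cdot,y)$ is proper concave, with effective domain between $C_H$ and $\operatorname{cl}C_H$. Hence for such $y$ the supremum defining $\Phi_H$ may be taken over $C_H$, with $H$ replaced by any function between $\underline H$ and $\overline H$.

The lower and upper values of $H$ are

$$\alpha(H)=-\inf_x\Psi_H(x,0),\qquad \beta(H)=\inf_y\Phi_H(y,0).$$

A continuous finite concave-convex function on a product of nonempty closed convex sets determines a closed proper class (34.2.4). Our examples are given in this way.

We say that (I) *is* $H$ if $X\times Y=\operatorname{dom}H$ and the objective of (I) lies between $\underline H$ and $\overline H$ on this set.

Let $J(w,z)$ be closed proper concave-convex on $R^q\times R^p$; the maximizing variable is always written first. We say that (II) *is* $J$ if $W\times Z=\operatorname{dom}J$ and the objective of (II) lies between $\underline J$ and $\overline J$ on this set. Here $R^p$ and $R^q$ may be identified with coordinate subspaces of the two spaces on which $L^*$ is defined.

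For $a=(\mu,y,s,r)$ and $b=(\lambda,x,t,\rho)$ put

$$[a,b]=\lambda r+\langle s,x\rangle+\langle t,y\rangle+\mu\rho .$$

Let $P(H)$ be the closed convex cone generated by $\{1\}\times\operatorname{epi}\Phi_H$, and $Q(H)$ the one generated by $\{1\}\times\operatorname{epi}\Psi_H$. Thus $(1,y,s,r)\in P(H)$ means that $H(\cdot,y)\le r+\langle s,\cdot\rangle$. Elements of $P(J)$ and $Q(J)$ are written $(\mu,z,v,r)$ and $(\lambda,w,u,\rho)$. A symbol such as $s(P)$ denotes the projection of $P$ on the indicated coordinate.

LEMMA 1. *The cones $P(H)$ and $Q(H)$ are dual to each other under $[\cdot,\cdot]$. Conversely, let $P$ and $Q$ be mutually dual closed convex cones on which $\mu$ and $\lambda$, respectively, are nonnegative and not identically zero. Then $P=P(H)$ and $Q=Q(H)$ for some closed proper $H$.*

*Proof.* A vector $(1,x,t,\rho)$ is in the dual of $P(H)$ exactly when $\rho\ge\Phi_H^*(-t,-x)$. Since $(0,0,0,1)\in P(H)$, we have $\lambda\ge0$ on this dual. The dual is therefore the closed cone generated by its nonempty section $\lambda=1$, which is $Q(H)$.

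For the converse, $\lambda\ge0$ on $Q$ gives $(0,0,0,1)\in P$. So the section $\mu=1$ of $P$ is a nonempty closed convex epigraph. An element of $Q$ with $\lambda=1$ gives it an affine minorant. It is thus the epigraph of some $\Phi_H$. ∎

Say that the maximizer is *confined* in $H$ if $0\in\operatorname{ri}C_{H^*}$, and that the minimizer is confined if $0\in\operatorname{ri}D_{H^*}$. A player with a bounded strategy set is confined. If either player is confined, then $\alpha(H)=\beta(H)$ by (37.1.3).

The cone $s(P(H))$ lies between the cone generated by $C_{H^*}$ and its closure. Hence the maximizer is confined if and only if $s(P(H))$ is a subspace. If he is confined, $\operatorname{ri}P(H)$ contains a point with $\mu=1$ and $s=0$. If he is not, proper separation gives a vector $d$ with $\langle s,d\rangle\ge0$ on $P(H)$ and $\langle s,d\rangle>0$ on $\operatorname{ri}P(H)$.

*Interchanging the players* means changing the sign of a saddle function and transposing its arguments. This exchanges $P$ and $Q$. It is effected in (I) and (II) together by passing to $-K$, $-L(-\,\cdot\,,-\,\cdot\,)$ and $-A$, with arguments transposed. Every statement below therefore has a *mirror image*, which we use without separate proof.

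**3. A criterion for duality.** Put

$$\Lambda=s(P(H))\cap-s(P(H)),\qquad F(H)=\{a\in P(H)\mid s\in\Lambda\}.$$

Then $\Lambda$ is a subspace, $F(H)$ is a closed convex cone, and $s(F(H))=\Lambda$. The elements of $F(H)$ are those which can be completed, by adding an element of $P(H)$, to one with $s=0$.

A *transfer for the minimizer* from $H$ to $J$ is a convex cone $B\subset F(H)\times R^p$ with the following properties.

- (T1) For each $a\in F(H)$ there is a $z$ with $(a,z)\in B$.
- (T2) There is a constant $c$ with $|z|\le c|a|$ on $B$.
- (T3) If $((\mu,y,0,r),z)\in B$, then $(\mu,z,0,r)\in P(J)$.

For $\mu=1$, (T3) says that when $y$ holds the payoff in $H$ to at most $r$, each associated $z$ does the same in $J$. A transfer for the maximizer is the mirror image.

THEOREM 1. *Let $H$ on $R^m\times R^n$ and $J$ on $R^q\times R^p$ be closed proper concave-convex. Then $J$ is a Fenchel dual of $H$ if and only if*

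(a) *each player has a transfer from $H$ to $J$, and*

(b) *each player who is confined in $H$ is confined in $J$.*

*In this event one can take $K=0$ and $L$ on $R^{m+p+1}\times R^{n+q+1}$, in such a way that* (I) *is $H$ and* (II) *is $J$ for every choice of $L$, $L^*$ and $K^*$ in their equivalence classes.*

We prove necessity here and sufficiency in §4.

Adjoining to $J$ variables that are constrained to vanish replaces $P(J)$ by the cone of vectors $(\mu,(z,0),(v,v'),r)$, with $(\mu,z,v,r)\in P(J)$ and $v'$ arbitrary. It changes $Q(J)$ in the same way. This affects neither (a) nor (b), so in proving necessity we may assume that there are no surplus variables.

The Lagrangian

$$M(x,w;y,z)=K(x,y)+L^*(z,w)-\langle A(x,y),(z,w)\rangle$$

is closed proper concave-convex, with maximizing variables $(x,w)$ [4, Lemma 2]. Write elements of $P(M)$ as $(\mu,y,z,s,v,r)$ and elements of $Q(M)$ as $(\lambda,x,w,t,u,\rho)$. Put

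$$\Gamma(v,z)=\sup_u\{\langle u,z\rangle-L(u,v)\}=\sup_w\{L^*(z,w)-\langle v,w\rangle\}.$$

The projections of $\operatorname{dom}\Gamma$ are $D_L$ and $C_{L^*}$, and

$$\Phi_M(y,z,s,v)=\Phi_K(y,s+A_1^*z)+\Gamma(v+A_2y,z).\tag{3}$$

LEMMA 2. *Suppose* (I) *is $H$ and* (II) *is $J$, and let $(\mu,y,z,s,v,r)\in P(M)$. If $v=0$, then $(\mu,y,s,r)\in P(H)$. If $s=0$, then $(\mu,z,v,r)\in P(J)$.*

*Proof.* First let $\mu=1$. If $v=0$, finiteness of (3) gives $y\in Y$. For $x\in X$, the definitions of $\Phi_K$ and $\Gamma$ then give

$$K(x,y)-L(A_1x,A_2y)\le r+\langle s,x\rangle.$$

Hence $\Phi_H(y,s)\le r$.

If $s=0$, finiteness of (3) gives $z\in Z$. For $w\in W$ we add the inequalities

$$-K^*(A_1^*z,A_2^*w)\le\Phi_K(y,A_1^*z)-\langle A_2y,w\rangle,$$
$$L^*(z,w)\le\Gamma(v+A_2y,z)+\langle v+A_2y,w\rangle$$

and obtain $\Phi_J(z,v)\le r$.

The case $\mu>0$ follows by homogeneity. Since $Y$ and $Z$ are nonempty, (3) shows that $P(M)$ has an element with $\mu=1$, $v=0$, and one with $\mu=1$, $s=0$. The case $\mu=0$ follows by adding a small multiple of the appropriate one and passing to the limit. ∎

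LEMMA 3. *Suppose* (I) *is $H$ and is strongly consistent. Then $v(P(M))$ is a subspace. Moreover, there is a convex cone $B'\subset P(H)\times R^p$ which projects onto $P(H)$, on which $|z|\le c|a|$ for some constant $c$, and such that*

$$((\mu,y,s,r),z)\in B'\quad\text{implies}\quad(\mu,y,z,s,0,r)\in P(M).$$

*Proof.* By (3), the projection of $\operatorname{dom}\Phi_M$ on $v$ is $D_L-A_2D_K$. Strong consistency puts $0$ in the relative interior of this set, which proves the first assertion.

Let $E$ be the span of $C_L-A_1C_K$. This set also has $0$ in its relative interior. For $y\in Y$,

$$\Phi_M(y,z,s,0)=\sup_{x\in C_K,\ u\in C_L}\{K(x,y)-L(u,A_2y)-\langle s,x\rangle+\langle z,u-A_1x\rangle\}.\tag{4}$$

Apply Fenchel's theorem, in the form (16.3) and (16.4), to $K(\cdot,y)$ and $L(\cdot,A_2y)$. It shows that the infimum of (4) over $z$ is $\Phi_H(y,s)$ and is attained when finite. Since (4) depends only on the component of $z$ in $E$, it is then attained in $E$.

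Choose finitely many $(x_i,u_i)\in C_K\times C_L$ and $\varepsilon>0$ such that $\max_i\langle z,u_i-A_1x_i\rangle\ge\varepsilon|z|$ on $E$. Each function $K(x_i,\cdot)-L(u_i,A_2\,\cdot)$ has an affine minorant on $Y$. Hence $z\in E$ and $\Phi_M(y,z,s,0)\le r$ imply $|z|\le c|(1,y,s,r)|$, for a constant $c$.

Let $B'$ be the closed convex cone generated by these pairs $((1,y,s,r),z)$, which form a convex set. The bound passes to $B'$. By compactness, it also shows that the projection of $B'$ is closed, and hence is all of $P(H)$. ∎

*Proof of necessity in Theorem 1.* By Lemmas 2 and 3, $B'\cap(F(H)\times R^p)$ is a transfer for the minimizer. With its mirror image, this gives (a).

Suppose the maximizer is confined in $H$, and let $\Sigma$ be the projection of $P(M)$ on $(s,v)$. By Lemmas 2 and 3, the section $\{s\mid(s,0)\in\Sigma\}$ is the subspace $s(P(H))$, and $v(\Sigma)$ is a subspace.

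It follows that $\Sigma$ is a subspace. Indeed, if $(s,v)\in\Sigma$, then some $(s',-v)$ is in $\Sigma$. Hence $\pm(s+s',0)\in\Sigma$, and so $(-s,-v)\in\Sigma$.

By Lemma 2, the subspace $\Sigma_0=\{v\mid(0,v)\in\Sigma\}$ is contained in $v(P(J))$. If $w\perp\Sigma_0$, there is an $x$ with $(x,w)\perp\Sigma$. Then $\pm(0,x,w,0,0,0)\in Q(M)$, and the mirror image of Lemma 2 gives $\pm(0,w,0,0)\in Q(J)$. Thus $w\perp v(P(J))$. We conclude that $v(P(J))=\Sigma_0$, so the maximizer is confined in $J$. With its mirror image, this gives (b). ∎

**4. Construction of the dual problem.** We give each player one additional real variable. Write $\hat z=(z,z')$ and $\hat u=(u,u')$ for vectors of $R^{p+1}$, and $\hat w=(w,w')$ and $\hat v=(v,v')$ for vectors of $R^{q+1}$. Vectors $(\mu,y,\hat z,s,\hat v,r)$ and $(\lambda,x,\hat w,t,\hat u,\rho)$ are paired by

$$\lambda r+\langle s,x\rangle+\langle t,y\rangle+\langle\hat v,\hat w\rangle+\langle\hat u,\hat z\rangle+\mu\rho.\tag{5}$$

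The dual cone of a set $\mathcal Q$ under (5) is denoted by $\mathcal Q^+$. The next lemma reduces the construction to finding two sets with nonnegative pairing.

LEMMA 4. *Let $\mathcal P$ and $\mathcal Q$ be sets of such vectors with $\mathcal P\subset\mathcal Q^+$. Suppose that the following conditions and their mirror images hold.*

(i) *$\mathcal P$ contains $(0,\dots,0,1)$. For each $(\mu,y,s,r)\in P(H)$ it contains a vector $(\mu,y,\hat z,s,0,r)$. For each $(\mu,z,v,r)\in P(J)$ it contains a vector $(\mu,y,(z,0),0,(v,v'),r)$.*

(ii) *Every vector of $\mathcal Q^+$ with $s=0$ has $z'=0$.*

(iii) *For every convex cone $P$ with $\mathcal P\subset P\subset\mathcal Q^+$, the projection $\hat v(P)$ is a subspace.*

*Then $J$ is a Fenchel dual of $H$, by a triple as described in Theorem 1.*

*Proof.* Let $P$ be the closed convex cone generated by $\mathcal P$, and let $Q$ be its dual. Then $P\subset\mathcal Q^+$ and $\mathcal Q\subset Q=\mathcal P^+$. By (i) and Lemma 1, there is a closed proper concave-convex function $G$ of $(x,\hat u)$ and $(y,\hat v)$ with

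$$P(G)=\{(\mu,(y,\hat v),(s,\hat z),r)\},\qquad Q(G)=\{(\lambda,(x,\hat u),(t,\hat w),\rho)\},$$

where the entries range over $P$ and $Q$. Define

$$K=0,\qquad L(\xi,\eta)=-G(-\xi,\eta),\qquad A_1x=(-x,0),\qquad A_2y=(y,0).$$

Problem (I) is the restriction of $G$ to $\hat u=0$, $\hat v=0$. The vectors of $P$ with $\hat v=0$ project on $(\mu,y,s,r)$ onto exactly $P(H)$. One inclusion is in (i). The other follows from Lemma 1, by pairing with the vectors of $\mathcal Q$ that lie over $Q(H)$ and have $\hat u=0$.

Hence $Y=D_H$, and (2) gives $\overline G((x,0),(y,0))=\overline H(x,y)$. In the mirror image, $X=C_H$ and $\underline G((x,0),(y,0))=\underline H(x,y)$. So (I) is $H$ for every member of the class of $G$.

By (iii), the origin is in the relative interior of the projection of $D_G$ on $\hat v$. Thus some $(y,0)$ lies in $\operatorname{ri}D_G$, by (6.6). Likewise some $(x,0)$ lies in $\operatorname{ri}C_G$. Hence (I) is strongly consistent.

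For this $L$ we have $\Gamma=\Phi_G$. Regard $L^*$ as a function with maximizing variable $(t,\hat w)$ and minimizing variable $(s,\hat z)$. Its cones are then

$$\{(\mu,(s,\hat z),(y,\hat v),r)\}\quad\text{and}\quad\{(\lambda,(t,\hat w),(x,\hat u),\rho)\},$$

where the entries again range over $P$ and $Q$. Every conjugate of $K=0$ has effective domain $\{(0,0)\}$ and vanishes there. So (II) is the restriction of $L^*$ to $s=0$, $t=0$.

The vectors of $P$ with $s=0$ have $z'=0$, by (ii). They project on $(\mu,z,v,r)$ onto exactly $P(J)$. Again one inclusion is in (i). The other follows by pairing with the vectors of $\mathcal Q$ that lie over $Q(J)$ and have $t=0$, $w'=0$.

Hence $Z=\{0\}\times D_J\times\{0\}$, and in the mirror image $W=\{0\}\times C_J\times\{0\}$. By (2), the greatest and least conjugates of $L$ restrict there to $\overline J$ and $\underline J$. So (II) is $J$ for every choice of conjugates. ∎

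Now let $B$ be a transfer for the minimizer. For $a\in P(H)$, let $a^\circ$ be the nearest point of $F(H)$ and put $\delta(a)=|a-a^\circ|$. Choose $\zeta(a)$ with $(a^\circ,\zeta(a))\in B$.

LEMMA 5. *Let $b_1\in\operatorname{ri}Q(H)$. In each of the following statements, the inequality holds for all $a=(\mu,y,s,r)\in P(H)$.*

(i) *For each $(\lambda,w,u,\rho)\in Q(J)$ there are $x$ and $u'$ with*
$$\lambda r+\langle s,x\rangle+\langle u,\zeta(a)\rangle+u'\delta(a)+\mu\rho\ge0.$$

(ii) *For each $u\in R^p$ there are a vector $b=(\lambda,x,t,\rho)$ and a number $u'$ with*
$$[a,b]+\langle u,\zeta(a)\rangle+u'\delta(a)\ge0.$$

(iii) *For each $k>0$ there is a vector $x^k$ with*
$$[a,b_1]+\langle s,x^k\rangle\ge k\,\delta(a).$$

*Proof.* For (i), consider

$$g(s)=\inf\{\lambda r+\langle u,z\rangle+\mu\rho\mid((\mu,y,s,r),z)\in B\}.$$

This function is convex and positively homogeneous. By (T1), its effective domain is the subspace $\Lambda$. By (T3) and Lemma 1, $g(0)\ge0$. Hence $g$ is finite on $\Lambda$ and has a linear minorant $-\langle\cdot,x\rangle$. Therefore $\lambda r+\langle s,x\rangle+\langle u,z\rangle+\mu\rho\ge0$ on $B$, and in particular at $(a^\circ,\zeta(a))$. Replacing $a^\circ$ by $a$ changes this expression by at most a constant times $\delta(a)$. Take $u'$ to be that constant.

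For (ii), the convex positively homogeneous function $a\mapsto\inf\{\langle u,z\rangle\mid(a,z)\in B\}$ is finite on $F(H)$, by (T1) and (T2). It therefore has a linear minorant $-[\cdot,b]$, and we conclude as before.

For (iii), let $\sigma(a)$ be the component of $s$ orthogonal to $\Lambda$. If $a_i\in P(H)$ and $\sum\sigma(a_i)=0$, then $-\sum s(a_i)\in s(P(H))$. Adding all but one of the $s(a_i)$ shows that each $-s(a_i)$ is in $s(P(H))$. So each $a_i$ lies in $F(H)$.

Let $N$ be the lineality space of $P(H)$. It is contained in $F(H)$, and the functions $\sigma$, $\delta$ and $[\cdot,b_1]$ are invariant under translation by $N$. Since $b_1\in\operatorname{ri}Q(H)$, we have $[a,b_1]>0$ on $P(H)\setminus N$. Thus

$$T=\{a\in P(H)\cap N^\perp\mid[a,b_1]=1\}$$

is compact and nonempty. The convex hull of $\{(\sigma(a),\delta(a))\mid a\in T\}$ is also compact. By the preceding paragraph, its points with $\sigma=0$ have $\delta=0$.

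The upper boundary of this hull is a closed proper concave function $f$ on $\Lambda^\perp$, with $f(0)\le0$ (possibly $-\infty$). By (12.1), $f$ is the infimum of its affine majorants. So there is an $x\in\Lambda^\perp$ with $\delta(a)\le\langle s,x\rangle+[a,b_1]/k$ on $T$. Homogeneity and invariance under $N$ extend this inequality to $P(H)$. Take $x^k=kx$. ∎

*Proof of sufficiency in Theorem 1.* Assume (a) and (b). Choose $a_1=(1,y_1,s_1,r_1)\in\operatorname{ri}P(H)$, $z_1\in R^p$ and $d\in R^m$ as follows.

- If the maximizer is not confined in $H$, take any such $a_1$ and put $z_1=0$. Choose $d$ with $\langle s,d\rangle\ge0$ on $P(H)$ and $\langle s_1,d\rangle>0$.
- If he is confined, take $s_1=0$ and $d=0$. By (b), after increasing $r_1$ we can choose $z_1$ with $(1,z_1,0,r_1)\in P(J)$.

Choose $b_1=(1,x_1,t_1,\rho_1)$, $w_1$ and $e\in R^n$ in the mirror image. Let $\omega$, $\delta'$ and $y^k$ be the mirror images of $\zeta$, $\delta$ and $x^k$. The sets $\mathcal P$ and $\mathcal Q$ consist of five families each.

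| $i$ | $\mathcal P_i$ | $\mathcal Q_i$ |
|---|---|---|
| 1 | $(\mu,y,(\zeta(a),\delta(a)),s,0,r)$ | $(\lambda,x,(\omega(b),\delta'(b)),t,0,\rho)$ |
| 2 | $(\mu,y,(z,0),0,(v,v'),r)$ | $(\lambda,x,(w,0),0,(u,u'),\rho)$ |
| 3 | $(1,y_1+y^k,(z_1,0),s_1,(0,\pm k),r_1)$ | $(1,x_1+x^k,(w_1,0),t_1,(0,\pm k),\rho_1)$ |
| 4 | $(\mu,y,0,s,(v,v'),r)$ | $(\lambda,x,0,t,(u,u'),\rho)$ |
| 5 | $(0,\dots,0,1)$ and $(0,0,(z,0),0,0,0)$ | $(0,\dots,0,1)$ and $(0,0,(w,0),0,0,0)$ |

We specify the families $\mathcal Q_i$; the $\mathcal P_i$ are their mirror images.

- $\mathcal Q_1$ has one vector for each $b=(\lambda,x,t,\rho)\in Q(H)$.
- $\mathcal Q_2$ has one vector for each $(\lambda,w,u,\rho)\in Q(J)$, with $x$ and $u'$ from Lemma 5(i).
- $\mathcal Q_3$ has two vectors for each $k=1,2,\dots$, with $x^k$ from Lemma 5(iii).
- $\mathcal Q_4$ is empty if the minimizer is confined in $H$. Otherwise it has one vector for each of the $2p$ signed coordinate vectors $u$, taken from Lemma 5(ii). By adding a multiple of $b_1$ to $b$, we arrange that $\lambda>0$ and $\langle t,e\rangle>0$.
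- $\mathcal Q_5$ contains $(0,\dots,0,1)$. If the maximizer is confined in $H$, it also contains the indicated vector for every $w\perp v(P(J))$.

We check the sign of (5). Each verification also covers its mirror image.

The pairings of $\mathcal P_1$ with $\mathcal Q_1$, and of $\mathcal P_2$ with $\mathcal Q_2$, are nonnegative by Lemma 1 for $H$ and for $J$. Those of $\mathcal P_1$ with $\mathcal Q_2$, $\mathcal Q_3$ and $\mathcal Q_4$ are nonnegative by Lemma 5.

Lemma 5(iii) implies $(1,x_1+x^k,t_1,\rho_1)\in Q(H)$, and likewise $(1,y_1+y^j,s_1,r_1)\in P(H)$. The pairing of $\mathcal P_3$ with $\mathcal Q_3$ is the pairing of these two vectors, so it is nonnegative.

The family $\mathcal Q_5$ pairs nonnegatively with all of $\mathcal P$. Indeed, $\mu\ge0$ on $\mathcal P$. Moreover, when the maximizer is confined, $\mathcal P_4$ is empty and every vector of $\mathcal P$ has $v\in v(P(J))$.

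There remain $\mathcal P_3$ against $\mathcal Q_2$, and $\mathcal P_4$ against $\mathcal Q_2\cup\mathcal Q_3\cup\mathcal Q_4$, together with their mirror images. The first of these pairings is

$$\lambda r_1+\langle s_1,x\rangle+\langle u,z_1\rangle+\rho,\tag{6}$$

which does not depend on $k$. If the maximizer is confined in $H$, then (6) is nonnegative by the choice of $s_1$ and $z_1$, and $\mathcal P_4$ is empty.

Suppose he is not confined. Then each vector of $\mathcal Q_2\cup\mathcal Q_3\cup\mathcal Q_4$ has only finitely many outstanding inequalities to satisfy. Each involves a vector of $\mathcal P$ with $\langle s,d\rangle>0$. We satisfy them by adding a sufficiently large multiple of $d$ to the $x$ entry of that vector. No pairing decreases, because $\langle s,d\rangle\ge0$ throughout $\mathcal P$.

Now make the mirror adjustment to $\mathcal P$, using $e$. It also decreases no pairing. After these adjustments, $\mathcal P\subset\mathcal Q^+$.

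Condition (i) of Lemma 4 holds by construction. For (ii), pair a vector of $\mathcal Q^+$ having $s=0$ with $\mathcal Q_3$. This gives

$$r+\langle t_1,y\rangle+\langle v,w_1\rangle+\mu\rho_1\pm kz'\ge0\qquad\text{for all }k,$$

so $z'=0$.

For (iii), the family $\mathcal P_3$ shows that $\hat v(P)$ contains $\{0\}\times R$. If the maximizer is not confined in $H$, then $\mathcal P_4$ gives $\hat v(P)=R^{q+1}$. If he is confined, $v(P(J))$ is a subspace by (b). The families $\mathcal P_2$ and $\mathcal Q_5$ then give $\hat v(P)=v(P(J))\times R$.

The mirror images hold for the same reasons, and Lemma 4 completes the proof. ∎

**5. Problems with a gap.** When $\alpha(H)<\beta(H)$, neither player is confined in $H$. Condition (b) then imposes nothing, and only the transfers have to be found.

THEOREM 2. *Let $H$ and $J$ be closed proper, with $-\infty<\alpha(H)<\beta(H)<+\infty$. Suppose there are $w_0$ and $z_0$ such that*

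$$\inf_zJ(w_0,z)\ge\alpha(H),\qquad\sup_wJ(w,z_0)\le\beta(H).$$

*Then $J$ is a Fenchel dual of $H$, by a triple as described in Theorem 1.*

*Proof.* Let $B=\{(a,\mu z_0)\mid a=(\mu,y,s,r)\in F(H)\}$. Properties (T1) and (T2) are clear. If $(\mu,y,0,r)\in P(H)$, then $r\ge\mu\beta(H)$. For $\mu>0$ this is the definition of $\beta(H)$. For $\mu=0$ it follows by a limit, since $\beta(H)$ is finite. Hence

$$(\mu,\mu z_0,0,r)=\mu\,(1,z_0,0,\beta(H))+(r-\mu\beta(H))\,(0,0,0,1)\in P(J).$$

So $B$ is a transfer for the minimizer. The mirror image is a transfer for the maximizer, and Theorem 1 applies. ∎

COROLLARY. *Let $H$ be closed proper, with finite values $\alpha<\beta$.*

(i) *Every closed proper $J$ with $\alpha<\alpha(J)\le\beta(J)<\beta$ is a Fenchel dual of $H$.*

(ii) *Suppose $J$ is closed proper and the outer extrema defining $\alpha(J)$ and $\beta(J)$ are attained. Then $J$ is a Fenchel dual of $H$ if and only if $\alpha\le\alpha(J)\le\beta(J)\le\beta$.*

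(iii) *Whenever $\alpha\le\gamma\le\gamma'\le\beta$, some Fenchel dual of $H$ has lower value $\gamma$ and upper value $\gamma'$ for every choice of conjugates. If $\gamma=\gamma'$, it can be taken to have exactly one feasible solution.*

*Proof.* Parts (i) and (ii) follow from Theorem 2 and (1). For (iii), take $J(w,z)=\gamma+(\gamma'-\gamma)\,w/(w+z)$ on $[1,\infty)^2$, or the constant $\gamma$ on a single point. ∎

The case left open by Theorem 2 is that in which a value of $J$ is an endpoint of the gap and is not attained. To study it, put

$$\alpha_H(R)=\sup_{|x|\le R}\inf_yH(x,y),\qquad\beta_H(R)=\inf_{|y|\le R}\sup_xH(x,y).$$

These extrema over balls are attained when finite, since $\Phi_H$ and $\Psi_H$ are closed.

THEOREM 3. *Let $H$ and $J$ be closed proper, with $\alpha(H)$ and $\beta(H)$ finite. If $J$ is a Fenchel dual of $H$, there is a $c>0$ such that*

$$\alpha_J(cR)\ge\alpha_H(R)\quad\text{and}\quad\beta_J(cR)\le\beta_H(R)\qquad\text{for all large }R.\tag{7}$$

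*The converse holds if $\alpha(H)<\beta(H)$ and $(0,0)$ is an extreme point of $\operatorname{dom}H^*$. In particular, it holds if $\alpha(H)<\beta(H)$ and $m=n=1$.*

*Proof.* For large $R$ the numbers $\beta_H(R)$ are bounded. So there is an $a=(1,y,0,\beta_H(R))\in P(H)$ with $|a|\le2R$. Applying a transfer to $a$ gives the second inequality in (7). The first is its mirror image.

For the converse, $P(H)$ has an element $a_0$ with $\mu=1$ and $s=0$. Adding $a_0$ to an arbitrary element shows that $s(P(H))$ is the cone generated by $C_{H^*}$. Since $0$ is extreme in $C_{H^*}$, we get $\Lambda=\{0\}$. Thus $F(H)$ is the section $s=0$ of $P(H)$.

Elements of the lineality space $N$ of $P(H)$ therefore have $\mu=0$ and $s=0$. They also have $r=0$, because $r\ge\mu\beta(H)$ on this section. Fix $b_1\in\operatorname{ri}Q(H)$ and $\varepsilon>0$ with $[a,b_1]\ge\varepsilon|a|$ on $P(H)\cap N^\perp$. Let (7) hold for $R\ge R_0\ge1$, and put

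$$B=\{(a,z)\mid a=(\mu,y,0,r)\in P(H),\ (\mu,z,0,r)\in P(J),\ \varepsilon|z|\le cR_0[a,b_1]\}.$$

This closed convex cone satisfies (T2) and (T3).

To verify (T1), first let $\mu=1$. Translation by $N$ changes neither $\mu$, $r$ nor $[a,b_1]$, so we may assume $a\perp N$. With $R=R_0|a|$ we have $\beta_J(cR)\le\beta_H(R)\le r$, which supplies a suitable $z$. Homogeneity covers $\mu>0$. For $\mu=0$, apply this to $a+a_0/k$ and take a convergent subsequence. The mirror image and Theorem 1 finish the proof of the converse.

Finally, suppose $m=n=1$ and there is a finite gap. Then $0$ belongs to each of the intervals $C_{H^*}$ and $D_{H^*}$, but to neither relative interior. It is therefore an endpoint of both. ∎

For example, let $H(x,y)=x/(x+y)+e^{-y}$ on $[1,\infty)^2$. Its values are $0$ and $1$, and $\beta_H(R)=1+e^{-R}$. The problems of minimizing $1+e^{-z}$ and $1+1/z$ over $z\ge1$ both have value $1$, so both satisfy (1). By Theorem 3, the first is a Fenchel dual of $H$ and the second is not.

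Without the hypothesis on $\operatorname{dom}H^*$, the rates (7) cannot replace the transfers of Theorem 1. Consider

$$H(x,y)=\frac{y_1^2}{y_2}+x_1(y_1-1)-\frac{y_3}{x_2+y_3}\qquad(|x_1|\le1;\ x_2,y_2,y_3\ge1),$$

$$J(z)=z_1^{-2}\qquad(z_1\ge1,\ z_2\ge z_1^2),$$

where $J$ has no maximizing variable. Here $\alpha(H)=-1$, $\beta(H)=0$ and $\alpha(J)=0$. For large $R$ we have $\beta_H(R)\ge1/R\ge\beta_J(2R)$. So (7) holds.

For $\tau>0$, the following vectors $(\mu,y,s,r)$ lie in $F(H)$:

$$a^0=(1,(0,1,1),(-1,0),0),\quad a^\tau=(0,(1,\tau,0),(1,0),1/\tau),\quad a^-=(0,0,(-1,0),1).$$

Suppose a transfer associates $z^0$, $z^\tau$ and $z^-$ with them. Applying (T3) to $a^0+a^\tau$ gives $z^0_1+z^\tau_1\ge\sqrt\tau$. Applying it to $a^\tau+a^-$ shows that $z^\tau+z^-$ is a direction of recession of $\operatorname{dom}J$, so $z_1^\tau+z_1^-=0$. These two relations are incompatible for large $\tau$. Hence $J$ is not a Fenchel dual of $H$.

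**6. Strong consistency of both problems.** For large $R$ and $S$, let $V_H(R,S)$ be the saddle value of $H$ on

$$\{x\in C_H\mid|x|\le R\}\times\{y\in D_H\mid|y|\le S\}.$$

This value exists as soon as the two open balls meet $C_H$ and $D_H$, and then

$$V_H(R,S)=\min_{|y|\le S,\ s}\{\Phi_H(y,s)+R|s|\}=-\min_{|x|\le R,\ t}\{\Psi_H(x,t)+S|t|\}.\tag{8}$$

Indeed, Fenchel's theorem (31.1), applied in one variable at a time, identifies the last two expressions with the upper and lower values of the truncated problem. They also form a Fenchel pair in which both relative interior conditions hold. They are therefore finite, equal and attained.

THEOREM 4. *Suppose* (I) *is $H$ and* (II) *is $J$, both problems are strongly consistent, and $\alpha(H)$ and $\beta(H)$ are finite. Then there is a $c\ge1$ such that, for all large $R$ and $S$,*

$$V_J(R,cS)\le V_H(cR,S),\qquad V_H(R,cS)\le V_J(cR,S).$$

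*Proof.* By (1), the values of $J$ are finite too.

We first bound the minimizers in (8). Let $a=(1,y,s,r)\in P(H)$ satisfy $|y|\le S$ and $r+R|s|=V_H(R,S)$. Taking $s=0$ in (8) shows that $r+R|s|\le\beta_H(S)$, which is bounded above for large $S$. Pairing $a$ with a fixed $(1,x_1,t_1,\rho_1)\in Q(H)$ gives

$$r\ge-|x_1|\,|s|-|t_1|S-\rho_1.$$

For $R\ge|x_1|+1$ and large $S$, these two estimates imply $|a|\le c_1S$, with $c_1$ independent of $R$ and $S$.

In the same way, the second minimum in (8) for $V_J(R,S)$ is attained by some $b=(1,w,u,\rho)\in Q(J)$ with $|b|\le c_1R$, after enlarging $c_1$ if necessary.

Problem (II) is the primal problem of the triple $(L^*,K^*,A^*)$, with arguments transposed, and that triple has the same Lagrangian $M$. So Lemma 3 applies to (I), and its mirror image applies to (II). Let $c_2$ be a constant serving for both, and put $c=\max\{1,c_1c_2\}$.

Choose $a$ as above for $V_H(cR,S)$, and $b$ for $V_J(R,cS)$. There are then vectors

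$$(1,y,z,s,0,r)\in P(M),\qquad(1,x,w,0,u,\rho)\in Q(M),$$

with $|z|\le cS$ and $|x|\le cR$. Their pairing is nonnegative, so

$$0\le r+\langle s,x\rangle+\langle u,z\rangle+\rho\le(r+cR|s|)+(\rho+cS|u|)=V_H(cR,S)-V_J(R,cS).$$

The other inequality follows by exchanging the roles of (I) and (II). ∎

COROLLARY. *For $0<\theta\le1$, let $H_\theta(x,y)=x^\theta/(x^\theta+y)$ on $[1,\infty)^2$. Each $H_\theta$ has lower value $0$ and upper value $1$, and each is a Fenchel dual of every other. But if $\theta\ne\theta'$, there is no triple for which* (I) *is $H_\theta$,* (II) *is $H_{\theta'}$, and both problems are strongly consistent.*

*Proof.* We have $\inf_yH_\theta(x,y)=0$ for every $x\ge1$, and $\sup_xH_\theta(x,y)=1$ for every $y\ge1$. So Theorem 2 gives the first assertion.

By monotonicity, $V_{H_\theta}(R,S)=R^\theta/(R^\theta+S)$. The inequalities of Theorem 4 would therefore give $R^{\theta'}\le c^{1+\theta}R^\theta$ and $R^\theta\le c^{1+\theta'}R^{\theta'}$ for all large $R$. This forces $\theta=\theta'$. ∎
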